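\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\Pone}{\widetilde{\Phi}}
\newcommand{\Ptwo}{\overline{\Phi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Linear-Core Surrogates Revisited: A Short Proof for Two Labels,\\
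a Counterexample for Three, and a Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth convex loss can control classification error at a linear rate if it is
affine near the decision boundary. Mohri and Zhong (2026) state such linear
$\cH$-consistency bounds for their \emph{Linear-Core surrogates} in binary
classification, multi-class classification and structured prediction. We prove
the binary theorem at full strength in a few lines, from one tangent-line
inequality and without any imported result. The other two theorems cannot be
proved as stated, because they are \emph{false}. We give a three-label
counterexample that can be checked by hand. We then show that, for every
admissible base function and any number $n \geq 3$ of labels, the proposed
multi-class loss admits no rate better than the square root. For the logistic
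base, this rate is exact. Finally, we recover the claimed inequality by applying
the linear core to centered scores instead of pairwise margins. The modified
loss is explicit, convex and smooth, and it equals the original loss in the
binary case. A one-paragraph proof gives it a linear bound with constant one for
every non-negative target loss on a finite label set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Classifiers are trained on a surrogate loss and judged on a discrete one, so it
matters how an error in the first converts into an error in the second. The
conversion is linear for the Hinge loss and of square-root order for the
logistic and exponential losses \citep{zhang2004,bartlett2006}.
\emph{$\cH$-consistency bounds} express this conversion relative to a hypothesis
set $\cH$ \citep{awasthi2022a,awasthi2022b}.

\citet{mohri2026} study differentiable losses that are affine on $[-1,1]$. Their
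main result is a linear $\cH$-consistency bound with constant one. It is stated
for binary margin losses (their Theorem~3.4 and Corollary~3.6), for multi-class
sum losses (their Theorem~4.4), and for structured sum losses (their
Theorem~5.3). The binary proof relies on a general characterization of optimal
bounds due to \citet{mao2024}. The other two proofs minimize a sum over pairs of
labels one pair at a time.

We show that the binary theorem needs no such characterization. We also show
that the pairwise minimization is invalid and that its conclusion fails. We
therefore prove the published statements only for two labels. For more labels,
one must either weaken the rate or change the loss, and we give a short proof
for each option (Table~\ref{tab:summary}).

\begin{table}[h]
\centering
\caption{Consistency of Linear-Core surrogates with $n$ labels.}
\label{tab:summary}
\vspace{2pt}
\begin{tabular}{lll}
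\toprule
\textbf{Loss} & \textbf{Published bound} & \textbf{Result proved here} \\
\midrule
Binary margin loss & Linear & Linear (Theorem~\ref{thm:binary}) \\
Sum loss, $n \geq 3$, any base & Linear & At best square-root (Theorem~\ref{thm:lower}) \\
Sum loss, logistic base & Linear & Square-root bound holds (Theorem~\ref{thm:sqrt}) \\
Centered loss, any $n$, any base & Not considered & Linear (Theorem~\ref{thm:centered}) \\
\bottomrule
\end{tabular}
\end{table}

Apart from \citet{mohri2026}, the closest work is the linear comparison theorem
of \citet{fan2019} for large-margin unified machines, the square-root lower
bound of \citet{frongillo2021}, and the analyses of sum-to-zero losses by
\citet{pires2013} and \citet{awasthi2022b}. Section~\ref{sec:related} says which
ideas come from where.

\paragraph{Contributions and organization.}
We treat the three settings in turn. Every proof is self-contained.
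\begin{itemize}
\item \emph{Binary Classification (Section~\ref{sec:binary}):} We prove the
linear bound for the symmetric and one-sided surrogates at once, under a weaker
assumption on $\cH$.
\item \emph{Multi-Class Classification (Section~\ref{sec:multi}):} We refute the
linear bound for sum losses, locate the error in its proof, and establish a
square-root barrier.
\item \emph{Structured Prediction (Section~\ref{sec:struct}):} We extend the
counterexample to the Hamming loss. We then prove a square-root bound for sum
losses and a linear bound for centered losses. Both bounds include multi-class
classification as a special case.
\end{itemize}

\section{Preliminaries}
\label{sec:pre}

Fix a distribution on $\cX \times \cY$ with $\cY$ finite, a hypothesis set
$\cH$, and a non-negative loss $\sL(h,x,y)$. Write
$\cE_\sL(h) = \E[\sL(h,x,y)]$ and $\cE^*_\sL(\cH) = \inf_{h \in \cH}\cE_\sL(h)$.
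As usual, all functions that we integrate are assumed measurable.

\paragraph{Conditional errors and regrets.}
At an input $x$, set
\[
\cC_\sL(h,x) = \E[\sL(h,x,y) \mid x], \qquad
\cC^*_\sL(x) = \inf_{h \in \cH} \cC_\sL(h,x), \qquad
\Delta\cC_\sL(h,x) = \cC_\sL(h,x) - \cC^*_\sL(x) \geq 0.
\]
The \emph{minimizability gap} is
$\cM_\sL(\cH) = \cE^*_\sL(\cH) - \E_x[\cC^*_\sL(x)]$. We abbreviate
\begin{equation}
\label{eq:regret}
\cR_\sL(h) := \cE_\sL(h) - \cE^*_\sL(\cH) + \cM_\sL(\cH)
= \E_x[\Delta\cC_\sL(h,x)].
\end{equation}

\paragraph{$\cH$-consistency bounds.}
An $\cH$-consistency bound between a target loss and a surrogate is an
inequality $\cR_{\mathrm{tar}}(h) \leq \Gamma(\cR_{\mathrm{sur}}(h))$, valid for
all distributions and all $h \in \cH$, where $\Gamma$ is non-decreasing and
concave with $\Gamma(0) = 0$. By \eqref{eq:regret} and Jensen's inequality, it
suffices to prove it for the conditional regrets. Conversely, if the
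distribution is concentrated on one input, the gaps vanish and $\cR_\sL(h)$ is
the conditional regret at that input.

\section{Binary Classification}
\label{sec:binary}

Here $\cY = \{-1,+1\}$, hypotheses are real-valued, and the target is the
zero-one loss $1_{\sign(h(x)) \neq y}$, with $\sign(0) = 1$.

\subsection{Linear-Core Surrogates}

A \emph{base} is a differentiable convex function $\Phi \colon \R \to \R_+$ with
$\Phi'(0) > 0$. The main examples are the logistic base $\log(1+e^u)$ and the
exponential base $e^u$. Put $c = 1 + \Phi(0)/\Phi'(0)$. The one-sided and
symmetric surrogates of \citet{mohri2026} are
\[
\Pone(u) =
\begin{cases}
c - u, & u \leq 1,\\
\Phi(1-u)/\Phi'(0), & u > 1,
\end{cases}
\qquad
\Ptwo(u) =
\begin{cases}
\Phi(-1-u)/\Phi'(0) + 2, & u < -1,\\
\Pone(u), & u \geq -1.
\end{cases}
\]
Throughout, $\phi$ is either of these functions. As a subscript, it denotes the
margin loss $\phi(yh(x))$.

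\subsection{Linear \texorpdfstring{$\cH$}{H}-Consistency Bound}

The original theorem assumes that $\cH$ is \emph{complete}, that is,
$\{h(x) : h \in \cH\} = \R$ for all $x$. We need only two of these values.

\begin{theorem}[Linear bound, binary]
\label{thm:binary}
Assume that $\{-1,1\} \subseteq \{h(x) : h \in \cH\}$ for every $x$. Then, for
every base, both choices of $\phi$, every distribution and every $h \in \cH$,
\[
\cE_{0\text{-}1}(h) - \cE^*_{0\text{-}1}(\cH) + \cM_{0\text{-}1}(\cH)
\leq \cE_\phi(h) - \cE^*_\phi(\cH) + \cM_\phi(\cH).
\]
\end{theorem}

\begin{proof}
The tangent inequality $\Phi(z) \geq \Phi(0) + \Phi'(0)z$, at $z = \pm 1 - u$,
gives
\begin{equation}
\label{eq:tangent}
\phi(u) \geq c - u \quad \text{for all } u \in \R,
\quad \text{with equality at } u = \pm 1.
\end{equation}
Fix $x$ and let $t = \E[y \mid x]$. By \eqref{eq:tangent},
$\cC_\phi(h,x) \geq c - t\,h(x)$, with equality for hypotheses whose value at
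$x$ is $\pm 1$. Hence $\cC^*_\phi(x) \leq c - |t|$, and
\[
\Delta\cC_\phi(h,x) \geq |t| - t\,h(x).
\]
The conditional zero-one error is $\frac12(1 - t\sign(h(x)))$. So either the
zero-one regret is $0$, or it is $|t|$ and $t\,h(x) \leq 0$. In both cases it is
at most $\Delta\cC_\phi(h,x)$. Take expectations over $x$.
\end{proof}

\paragraph{Intuition.}
The surrogate lies above a linear loss and touches it at $\pm 1$. For that
linear loss, replacing a wrongly signed score by the correct sign gains at least
$|t|$. Nothing beyond \eqref{eq:tangent} is used, not even the convexity or
differentiability of $\phi$. If the contact points are $\pm\tau$ and $\cH$
attains them, the same lines give $\tau\cR_{0\text{-}1}(h) \leq \cR_\phi(h)$.
This covers cores of any width.

\section{Multi-Class Classification}
\label{sec:multi}

Now $\cY = \{1,\dots,n\}$, and $h$ predicts a label $\hh(x)$ that maximizes the
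score $h(x,\cdot)$, with ties broken by any fixed rule. From here on, as in
\citet{mohri2026}, $\cH$ is \emph{symmetric and complete}. We use this only
through the fact that, at each $x$, the score vector $s = h(x,\cdot)$ ranges
over all of $\R^n$.

We will need the function $g = -\phi'$. It equals $1$ on $[-1,1]$ and
$\Phi'(1-u)/\Phi'(0)$ for $u > 1$. For $u < -1$, it equals $1$ if $\phi = \Pone$
and $\Phi'(-1-u)/\Phi'(0)$ if $\phi = \Ptwo$. Thus $g$ is continuous and
non-increasing, and $\phi$ is convex and $C^1$. Also $\phi \geq 0$.

\paragraph{Sum losses.}
The multi-class surrogate of \citet{mohri2026} is
$\sum_{y' \neq y}\phi(h(x,y) - h(x,y'))$, a loss of the type introduced by
\citet{weston1998}. Their Theorem~4.4 asserts that
$\cR_{0\text{-}1}(h) \leq \cR_{\mathrm{sum}}(h)$. Let $p$ be the conditional
distribution of the label at $x$. The zero-one regret at $x$ is
$\max_i p_i - p_{\hh(x)}$. The conditional surrogate error and its partial
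derivatives are
\begin{equation}
\label{eq:sum}
C_p(s) = \sum_i p_i \sum_{j \neq i} \phi(s_i - s_j),
\qquad
\partial_i C_p(s) = \sum_j \bigl[p_j\, g(s_j - s_i) - p_i\, g(s_i - s_j)\bigr].
\end{equation}
Since $C_p$ is convex, any point where its gradient vanishes is a global
minimizer.

\subsection{A Counterexample to the Linear Bound}

We take a minimizer and exchange its two largest scores. For
$1 \leq u < v \leq u+1$, let
\[
s^* = (v,u,0,\dots,0), \qquad s^\circ = (u,v,0,\dots,0).
\]
The exchange swaps the inner sums of $C_p$ for $i = 1$ and $i = 2$, and it
leaves the others unchanged. As $\phi(u-v) - \phi(v-u) = 2(v-u)$, we get
\begin{equation}
\label{eq:swap}
C_p(s^\circ) - C_p(s^*)
= (p_1 - p_2)\bigl[2(v-u) + (n-2)(\phi(u) - \phi(v))\bigr].
\end{equation}

\begin{example}
\label{ex:three}
Take $n = 3$, the exponential base, $u = 1$ and $v = 1 + \log\frac43$. Then
$\phi(u) = 1$ and $\phi(v) = g(v) = \frac34$. For $\phi = \Pone$ we have
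$g(-v) = 1$, and $p = (12,11,10)/33$ gives
\[
33\,\nabla C_p(s^*)
= \bigl(11 + 10 - 12 - 9,\ \ 12 + 10 - 11 - 11,\ \ 9 + 11 - 10 - 10\bigr) = 0.
\]
For $\phi = \Ptwo$ we have $g(-v) = \frac43$, and $p = (44,37,30)/111$ gives
\[
111\,\nabla C_p(s^*)
= \bigl(37 + 40 - 44 - 33,\ \ 44 + 30 - 37 - 37,\ \ 33 + 37 - 40 - 30\bigr) = 0.
\]
In both cases $s^*$ is a minimizer. The vector $s^\circ$ predicts label $2$, so
its zero-one regret is $p_1 - p_2 > 0$. By \eqref{eq:swap}, its surrogate regret
is
\[
\bigl(2\log\tfrac43 + \tfrac14\bigr)(p_1 - p_2) < 0.83\,(p_1 - p_2).
\]
Concentrating the distribution on one input therefore refutes both inequalities
of \citet[Theorem~4.4]{mohri2026}.
\end{example}

\begin{remark}[Where the published proof fails]
Step~1 of that proof identifies $\inf_s C_p(s)$ with the sum, over pairs of
labels, of $\inf_m\,[p_i\phi(m) + p_j\phi(-m)]$. The optimal margins $m_{ij}$
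have compatible signs, but one score vector can realize them only if
$m_{12} + m_{23} = m_{13}$. In the one-sided example,
$m_{ij} = 1 + \log(p_i/p_j)$ for $i < j$, so $m_{12} + m_{23} = m_{13} + 1$. The
proof of their Theorem~5.3 contains the same step.
\end{remark}

\subsection{A Square-Root Barrier}

Neither a larger constant nor another base saves the linear rate. We first
extend the example.

\begin{lemma}
\label{lem:swap}
Let $n \geq 3$, $1 \leq u < v \leq u+1$ and $0 < g(v) < g(u)$. Put
\[
(\alpha,\beta,A,B) = (n-2)\cdot\bigl(g(v),\,g(u),\,g(-v),\,g(-u)\bigr),
\]
and define a probability vector $p$, with normalizing constant $Z$, by
\[
Zp_1 = A + B + A\beta, \qquad
Zp_2 = A + B + B\alpha, \qquad
Zp_j = \alpha + \beta + \alpha\beta \quad (j \geq 3).
\]
Then $s^\circ$ has zero-one regret $p_1 - p_2 \geq (g(u) - g(v))/Z$ and
surrogate regret at most $n(v-u)(p_1 - p_2)$.
\end{lemma}

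\begin{proof}
Since $g$ is non-increasing, $0 < \alpha < \beta \leq n-2 \leq B \leq A$. Hence
$p_2 \geq p_3$ and
\[
Z(p_1 - p_2) = A\beta - B\alpha \geq B(\beta - \alpha) \geq g(u) - g(v) > 0.
\]
As $s^\circ$ predicts label $2$, this proves the first claim. Substituting in
\eqref{eq:sum} gives
\[
\partial_1 C_p(s^*) = p_2 + Ap_3 - (1+\alpha)p_1 = 0, \qquad
\partial_2 C_p(s^*) = p_1 + Bp_3 - (1+\beta)p_2 = 0.
\]
The remaining partial derivatives are equal by symmetry, and all $n$ of them sum
to zero, so they vanish too. Thus $s^*$ is a minimizer, and \eqref{eq:swap} is
the surrogate regret of $s^\circ$. Finally, $\phi(u) - \phi(v) \leq v - u$,
because $g \leq 1$ on $[u,v]$.
\end{proof}

\begin{theorem}[Square-root barrier for sum losses]
\label{thm:lower}
Fix $n \geq 3$, any base, and either choice of $\phi$. There is a constant
$K > 0$ such that every $\cH$-consistency bound
$\cR_{0\text{-}1}(h) \leq \Gamma(\cR_{\mathrm{sum}}(h))$ satisfies
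$\Gamma(t) \geq \sqrt{t}/(2K)$ for all sufficiently small $t > 0$.
\end{theorem}

\begin{proof}
Since $\phi \geq 0$, the function $g$ cannot stay above $\frac12$ on
$[1,\infty)$. Choose $T > 0$ with $g(1+T) = \frac12$. Put $M = (n-2)\,g(-1-T)$,
so that $M \geq 1$, and $K = \max\{6nM^2,\,nT\}$.

For an integer $N \geq T$, cut $[1,1+T]$ into $N$ equal intervals. One of them,
$[u,v]$, satisfies $g(u) - g(v) \geq 1/(2N)$. Apply Lemma~\ref{lem:swap} to it.
Since $\alpha,\beta,A,B \leq M$, we have $Z \leq 3nM^2$. We obtain a zero-one
regret $r \geq 1/(KN)$ together with a surrogate regret at most $Kr/N$.
Therefore $\Gamma(Kr/N) \geq r$.

By concavity, $\Gamma(t)/t$ is non-increasing. As $N^{-2} \leq Kr/N$, it follows
that $\Gamma(N^{-2}) \geq 1/(KN)$. For small $t$, take
$N = \lceil t^{-1/2} \rceil \leq 2t^{-1/2}$. Then
$\Gamma(t) \geq \Gamma(N^{-2}) \geq \sqrt{t}/(2K)$.
\end{proof}

\paragraph{Intuition.}
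Two nearly tied labels have their mutual margin inside the core. Their margins
against a less likely third label, however, lie in the curved tail. Separating
the two scores then incurs the curvature that the core was meant to remove.

\section{Structured Prediction}
\label{sec:struct}

We keep the notation of Section~\ref{sec:multi}, with $n = |\cY|$. The target is
now $\ell(\hh(x),y)$, for a function $\ell \colon \cY \times \cY \to \R_+$. At a
fixed input, let $q_i = \sum_y p_y\,\ell(i,y) \geq 0$ be the expected cost of
predicting $i$. Let $a$ be a label of least cost and let $b = \hh(x)$. Since
every label is predicted by some hypothesis,
\begin{equation}
\label{eq:target}
\Delta\cC_\ell(h,x) = q_b - q_a.
\end{equation}
Both bounds of this section are proved by moving score from $b$ to $a$. We write
$e_i$ for the $i$th coordinate vector.

\subsection{Square-Root Bound for Sum Losses}

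The structured surrogate of \citet{mohri2026} is
\[
\sum_{y'} \bigl(1 - \ell(y',y)\bigr)
\sum_{y'' \neq y'} \phi\bigl(h(x,y') - h(x,y'')\bigr).
\]
In this subsection we assume $\ell \leq 1$, so that the weights are
non-negative. The conditional error is then the function $C_w$ of
\eqref{eq:sum}, with $w_i = 1 - q_i \in [0,1]$ in place of $p_i$.

For $n = 2$, the linear bound holds. Indeed, the proof of
Theorem~\ref{thm:binary} applies with $t = w_1 - w_2$, with $s_1 - s_2$ in place
of $h(x)$, and with $c(w_1 + w_2)$ in place of $c$. For $n \geq 3$, taking
$\ell$ to be the zero-one loss gives $w = p$. Example~\ref{ex:three} and
Theorem~\ref{thm:lower} therefore also refute \citet[Theorem~5.3]{mohri2026}.

\begin{remark}[Hamming loss]
The failure also occurs in sequence tagging. Let $\cY = \{1,2,3\}^L$, let $\ell$
be the normalized Hamming loss, and use the logistic or exponential base. Take
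$p$ from Lemma~\ref{lem:swap} with three labels, $u = 1$ and $v = 1 + \delta$.
As $\delta \to 0$, $p$ tends to the uniform vector, so the numbers
$Lp_i - (L-1)/3$ form a distribution for small $\delta$. Draw the first symbol
from it and the other symbols uniformly. Then $w_y = p_{y_1}$.

Extend $s^*$ and $s^\circ$ to sequences through the first symbol. This
multiplies the partial derivatives in \eqref{eq:sum} by $3^{L-1}$, so $s^*$ is
still a minimizer, and it multiplies the difference \eqref{eq:swap} by
$9^{L-1}$. The target regret is still $p_1 - p_2$. The ratio of surrogate regret
to target regret is thus at most $3 \cdot 9^{L-1}\delta$, which tends to $0$.
\end{remark}

\begin{theorem}[Square-root bound for sum losses]
\label{thm:sqrt}
Assume that $0 \leq \ell \leq 1$, that $\Phi$ is non-decreasing, and that $g$ is
$\kappa$-Lipschitz. Then, for every distribution and every $h \in \cH$,
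\[
\cR_\ell(h) \leq \sqrt{2n\kappa\,\cR_{\mathrm{sum}}(h)}.
\]
\end{theorem}

\begin{proof}
Fix $x$, let $s = h(x,\cdot)$, and assume that the target regret
$\varepsilon = w_a - w_b$ is positive. By \eqref{eq:sum},
$\partial_i C_w(s) = G_i - w_iF_i$, where
\[
F_i = \sum_j g(s_i - s_j), \qquad G_i = \sum_j w_j\, g(s_j - s_i).
\]
Since $s_a \leq s_b$ and $g$ is non-increasing, $F_a \geq F_b$ and
$G_a \leq G_b$. Moreover $F_a \geq 2$, because $g \geq 0$ and the terms $j = a$
and $j = b$ are at least $1$. Hence
\[
\partial_b C_w(s) - \partial_a C_w(s) \geq w_aF_a - w_bF_b
\geq \varepsilon F_a \geq 2\varepsilon.
\]
The vector $d = e_a - e_b$ satisfies $\sum_{i,j}(d_i - d_j)^2 = 4n$. Apply the
inequality $\phi(m+z) \leq \phi(m) + \phi'(m)z + \kappa z^2/2$ to each term of
$C_w$. For $\lambda \geq 0$, this gives
\[
C_w(s + \lambda d) \leq C_w(s) - 2\varepsilon\lambda + 2n\kappa\lambda^2.
\]
With $\lambda = \varepsilon/(2n\kappa)$, the surrogate regret is at least
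$\varepsilon^2/(2n\kappa)$. Jensen's inequality finishes the proof.
\end{proof}

The theorem covers both logistic surrogates ($\kappa = \frac12$) and the
one-sided exponential surrogate ($\kappa = 1$), though not the symmetric
exponential one. By Theorem~\ref{thm:lower}, its exponent is optimal for the
zero-one loss whenever $n \geq 3$.

\subsection{Linear Bound for Centered Losses}

To regain the linear rate, we use the sum-to-zero construction of
\citet{lee2004}. Let $\bar h(x,y) = h(x,y) - \frac1n\sum_{y'}h(x,y')$ be the
centered scores, which give the same prediction as $h$. Let
$\rho = \phi - \Pone$, and define
\begin{equation}
\label{eq:centered}
\sL_{\mathrm{ctr}}(h,x,y)
= \sum_{y' \in \cY} \ell(y',y)\,\Pone\bigl(-\bar h(x,y')\bigr)
+ \rho\bigl(\bar h(x,y)\bigr).
\end{equation}
For the one-sided surrogate, $\rho = 0$. In either case, $\rho$ vanishes on
$[-1,\infty)$, and on $(-\infty,-1]$ its derivative $1 - g$ is non-positive and
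non-decreasing. So $\rho$ is non-negative, non-increasing and convex.

It follows that $\sL_{\mathrm{ctr}}$ is non-negative, convex and $C^1$ in the
scores. It is $C^2$ when $\Phi$ is $C^2$ with $\Phi''(0) = 0$, since the second
derivatives of $\Pone$ and $\Ptwo$ then tend to $0$ at the junctions. For binary
labels, the zero-one loss and scores $h(x,y) = yh(x)$, it equals
$\Pone(yh(x)) + \rho(yh(x)) = \phi(yh(x))$. Thus \eqref{eq:centered} extends
both binary Linear-Core losses.

\begin{theorem}[Linear bound, multi-class and structured]
\label{thm:centered}
For every $n \geq 2$, every $\ell \geq 0$, every base, both choices of $\phi$,
every distribution and every $h \in \cH$,
\[
\cE_\ell(h) - \cE^*_\ell(\cH) + \cM_\ell(\cH)
\leq \cE_{\mathrm{ctr}}(h) - \cE^*_{\mathrm{ctr}}(\cH) + \cM_{\mathrm{ctr}}(\cH).
\]
\end{theorem}

\begin{proof}
Fix $x$ and let $s = \bar h(x,\cdot)$. By \eqref{eq:target}, we may assume that
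$a \neq b$. The conditional surrogate error is
$\sum_i q_i\,\Pone(-s_i) + \sum_i p_i\,\rho(s_i)$. The largest centered score
$s_b$ is non-negative, so $\mu = 1 + s_b \geq 1$. Replace $s$ by
$s + \mu(e_a - e_b)$. This vector is centered, is attained in $\cH$, and has
$b$th coordinate $-1$. No $\rho$ term increases, since $\rho$ is non-increasing
and $\rho(-1) = \rho(s_b) = 0$. The term $\Pone(-s_b)$ falls by exactly $\mu$,
since $\Pone$ has slope $-1$ on $(-\infty,1]$. The term $\Pone(-s_a)$ rises by
at most $\mu$, since $\Pone' \geq -1$ everywhere. Therefore
\[
\Delta\cC_{\mathrm{ctr}}(h,x) \geq \mu\,(q_b - q_a) \geq q_b - q_a
= \Delta\cC_\ell(h,x).
\]
Take expectations over $x$.
\end{proof}

\section{Related Work and Discussion}
\label{sec:related}

\paragraph{Comparison with earlier binary proofs.}
\citet{mohri2026} first verify that the stitched loss is convex. They then
invoke the optimal error transformation of \citet[Theorem~4.1]{mao2024}, an
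analogue of the $\psi$-transform of \citet{bartlett2006}, and bound it
separately for $\Ptwo$ and $\Pone$. Both ingredients of our binary proof occur
in their paper: the comparison with the scores $\pm 1$ is in their Lemma~3.3,
and the tangent line is in Step~3 of their multi-class argument. The
simplification is that these two facts prove the whole binary theorem, so the
convexity check, the transformation and the imported theorem can all be dropped.

The large-margin unified machines of \citet{liu2011} are earlier differentiable
losses with a linear part and a smooth tail. \citet[Theorem~1(1)]{fan2019} prove
a linear excess-error bound for them by computing the conditional minimizer and
differentiating the optimal value, with separate calculations for polynomial and
exponential tails. These losses lie above $1 - u$ and agree with it up to a
threshold $\tau > 0$. The argument of Section~\ref{sec:binary} recovers their
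constant $1/\tau$ without those calculations.

\paragraph{Relationship with square-root lower bounds.}
\citet{frongillo2021} prove a square-root barrier for surrogates that have
locally Lipschitz gradients and are strongly convex near a minimizer on a
decision boundary. Theorem~\ref{thm:lower} reflects the same mechanism. Our
proof is direct because an arbitrary base need satisfy neither assumption.
Square-root upper bounds for other sum losses appear in \citet{awasthi2022b}.

\paragraph{Sum-to-zero losses.}
With $\rho = 0$, the loss \eqref{eq:centered} belongs to the family of
\citet{lee2004}, and we do not claim it as new. \citet{pires2013} and
\citet{pires2016} derive general calibration functions for that family.
Multicategory losses built from large-margin unified machines are studied by
\citet{zhang2013} and, with costs, by \citet{yang2020}. The device of changing
only the scores of the predicted and optimal labels is taken from the analysis
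of constrained losses by \citet{awasthi2022b}. Theorem~\ref{thm:centered} shows
that one such change suffices for every Linear-Core base, and the term $\rho$
accommodates the symmetric surrogate.

\paragraph{Convolutional Fenchel--Young losses.}
\citet{cao2025} obtain smooth convex surrogates with linear regret bounds for
arbitrary discrete targets, using infimal convolution and a tailored prediction
link. The loss \eqref{eq:centered} has a closed form and predicts the label of
largest score. However, it sums over all labels, and we make no claim about its
cost when $\cY$ is exponentially large. Our counterexamples likewise concern
only the consistency bounds of \citet{mohri2026}, not their experiments.

\section{Conclusion}

The binary Linear-Core bound follows from a single supporting line. Its
published extension to pairwise sum losses fails once there are three labels,
where the square root is the best possible rate for the zero-one loss. Applying
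the core to centered scores restores the linear bound, with constant one, in
both multi-class classification and structured prediction.

\end{document}
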